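# Self-Verification with N Candidates Protects Exactly the Statistics of N − 1 Outputs from Collapse in Tame Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A model retrained on its own outputs can collapse, and filtering those outputs is a widely proposed remedy. Existing finite-sample guarantees for general model classes assume that the class can represent the filtered distribution and that every generation still covers the verified outputs. We determine what verification achieves without either assumption. In our setting, a fixed rule keeps one of $N$ candidates for each of $n$ fresh inputs, and the next model is fitted by maximum likelihood. We consider *tame* classes: compact, Lipschitz, definable families on finite alphabets, which include Transformers with bounded parameters. A non-constant property of the output distribution can be protected in every tame class, for exponentially many generations in $n$, if and only if it is the expectation of a function of $N-1$ outputs. An explicit leave-one-out rule achieves this. Two candidates preserve accuracy up to the verifier's error, and three preserve the base model's entire output distribution, at the parametric rate once $n$ is large enough. The long-run constants depend on the class and can be exponential in its dimension, which we show is unavoidable. We also give an explicit bound for arbitrary classes that is optimal up to logarithms. In contrast, for every $N\ge2$ we construct a class in which best-of-$N$ self-verification causes collapse, even with a perfect verifier and unlimited data.

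## 1 Introduction

Generative models are increasingly trained on text written by their predecessors. Repeating this process can erode both accuracy and diversity, a failure known as *model collapse* [Shumailov et al., 2024]. Retaining real data helps [Bertrand et al., 2024, Gerstgrasser et al., 2024], but real data are limited. This motivates verification, in which several outputs are generated and only a preferred one is used for training.

Fu et al. [2025] proposed a particularly economical form of verification. A frozen copy of the base model scores $N$ candidates from the current model, a high-scoring candidate is kept, and the next model is trained from scratch. They give an error bound for Transformers that does not grow with the number of generations.

Their proof uses two strong conditions. The first is *realizability*: the filtered distribution belongs to the model class. The second is *persistent coverage*: at every input, every generation gives the verified outputs probability at least $C_0$. A network with shared parameters need not satisfy the first, and the second excludes much of the failure one hopes to prevent. Moreover, their rule concentrates the model on the verifier's favorite outputs, so it does not address lost diversity.

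We ask which properties of a model verification can protect without these conditions, and which rules protect them. Our contributions are as follows.

1. **A Characterization of Verification:** A fixed selection rule protects a non-constant property in all tame classes exactly when a positive multiple of that property is a *potential* for the rule. With $N$ candidates, the properties that can be protected are the polynomials of degree at most $N-1$ (Theorem 3). Best-of-$N$ with three score levels has no potential, and it can destroy a model that is stable without verification (Theorem 1).

2. **Finite-Sample Guarantees without Coverage or Realizability:** A leave-one-out rule loses at most $\tilde O(d/n)$ per generation in any class of complexity $d$. In a tame class, its total loss over $T$ generations is at most $K\sqrt{(d\log n+\log T)/n}$, for a class-dependent constant $K$ (Theorem 2). No rule improves the first rate beyond logarithms, and unverified training can lose order $\sqrt{d/n}$ per generation (Theorem 4).

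3. **Accuracy and Diversity of Transformers:** For Transformers with bounded parameters, two candidates preserve accuracy up to the base model's error, and three preserve its next-token distribution (Theorem 5). Both rules use only the candidates and their probabilities under the base model.

## 2 Related Work

**Verified retraining.** Feng et al. [2025] study one round of verification for linear classifiers, and Yi et al. [2026] analyze many rounds in linear regression. Ferbach et al. [2024] show at the population level that curation concentrates a model on high rewards. Falahati et al. [2026] use several rewards to retain diversity. Le [2026] observes empirically that filtering by a reference model's likelihood removes rare words. For general classes, the closest finite-sample results are those of Huang et al. [2025], Fu et al. [2025] and Liu et al. [2026], which use realizability and a coverage condition.

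**Monotone updates.** Reward-weighted likelihood improves expected reward when expectations are exact [Dayan and Hinton, 1997, Ghosh et al., 2020]. Multiplicative updates that increase a polynomial go back to Baum and Eagon [1967]. Our two-candidate rule is a form of proportional imitation [Schlag, 1998], and leave-one-out differences are familiar as gradient estimators [Mnih and Rezende, 2016, Tang et al., 2025]. For binary rewards, Davis and Recht [2025] identify the polynomial objectives induced by sample weights. Updates that are not gradients are known to misbehave in policy optimization [Czarnecki et al., 2019, Nota and Thomas, 2020]. Our results concern complete refitting from finite samples, where errors can accumulate indefinitely, and they include a converse covering all fixed selection rules.

**Techniques.** We use the exponential-moment analysis of likelihood estimators [Zhang, 2006] and the construction of potentials from cycle inequalities [Rockafellar, 1966]. The principle that near-critical values form a small set comes from Yomdin [1983]. Related ideas underlie analyses of Monte Carlo EM with growing samples [Fort and Moulines, 2003] and of inexact subgradient methods [Bolte et al., 2024].

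## 3 Preliminary

**Recursive Training Loops.** Inputs are drawn from a fixed distribution $\mathcal D$ on a finite set $\mathcal X$, and outputs lie in a finite set $\mathcal Y$. A model $G$ assigns a distribution $G(\cdot\mid x)$ to each input. We fix a class $\mathcal H$ and a base model $G_0\in\mathcal H$.

Generation $t$ draws $n$ independent inputs $x_j$ and, for each, $N$ independent candidates from $G_{t-1}(\cdot\mid x_j)$. A selection rule keeps one candidate $\hat y_j$, and
$$G_t\in\arg\max_{G\in\mathcal H}\sum_{j=1}^n\log G(\hat y_j\mid x_j).$$
We assume that the maximum is attained. Ties may be broken arbitrarily.

**Selection Rules.** A rule maps $(x,y_1,\dots,y_N)$ to a distribution on $\{1,\dots,N\}$. It may use frozen information such as $G_0$, but it does not depend on $t$ or on the current model. We write $V_x(p)$ for the law of the kept output when candidates are drawn from $p$. A rule is *idle* if $V_x(p)=p$ always, which amounts to no verification.

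The *confidence filter* of Fu et al. [2025] scores candidates by $\log G_0(y\mid x)$ and discards those more than $\gamma$ below the best. It then samples from the rest by a softmax of the scores.

**Leave-One-Out Verification.** A *statistic of order $k\ge1$* is a function $f(x;y_1,\dots,y_k)\in[0,1]$ that is symmetric in the outputs. Its value on a model is
$$F(G)=\mathbb E_{x\sim\mathcal D}\,\mathbb E_{y_1,\dots,y_k\sim G(\cdot\mid x)}\,f(x;y_1,\dots,y_k).$$
Examples are an average verifier score ($k=1$), the probability that two outputs differ ($k=2$), and pass@$k$.

The *leave-one-out rule* for $f$ draws $N=k+1$ candidates. Let $f_{-i}$ be the value of $f$ with candidate $i$ removed, and let $\bar f$ be the mean of these $N$ values. The rule keeps candidate $i$ with probability
$$\frac1N+\frac{\bar f-f_{-i}}{k^2}.\tag{1}$$
These numbers sum to one, and they are nonnegative because $|\bar f-f_{-i}|\le k/N$. For $k=1$, the rule prefers $y$ to $y'$ with probability $\frac12\big(1+f(x;y)-f(x;y')\big)$.

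## 4 Main Results: What Verification Can and Cannot Protect

We first show that confidence filtering can fail. We then analyze rule (1), characterize all rules that protect some property, and prove lower bounds.

### 4.1 Assumptions and Definitions

**Definition 1** (Complexity). Let $d_n$ be the logarithm of the smallest size of a set $\mathcal H_n\subseteq\mathcal H$ such that every $G\in\mathcal H$ satisfies $G\le e^{1/n}G'$ pointwise for some $G'\in\mathcal H_n$. For order $k$, horizon $T$ and failure probability $\delta$, put
$$\eta=\frac{k^2\big(2d_n+2+3\log(2T/\delta)\big)}{n}.$$

A set or function is *definable* if it can be described by a first-order formula using real constants, arithmetic, inequalities and the exponential function.

**Definition 2** (Tame Class). A class $\{G_\theta:\theta\in\Theta\}$ is *tame* if $\Theta\subseteq[-R,R]^d$ is compact and definable, and each map $\theta\mapsto\log G_\theta(y\mid x)$ is finite, definable and $L$-Lipschitz in $\|\cdot\|_\infty$.

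A grid argument gives $d_n\le d\log(1+2RLn)$. Every finite class of strictly positive models is tame. Tameness requires no convexity, differentiability or identifiability.

### 4.2 Model Collapse under Confidence Filtering

**Theorem 1** (Collapse Caused by Self-Verification). *Fix $N\ge2$, $\gamma\ge0$ and $\varepsilon\in(0,1/2)$. There are an input distribution, a finite tame class $\mathcal H$ on three outputs, a base model $G_0\in\mathcal H$, and constants $M,A,c>0$ such that the following hold for the confidence filter and all $n,T$.*

*(a) At every input, $G_0$ gives the correct output probability at least $1-\varepsilon$.*

*(b) Every filtered distribution is nearly realizable: $\mathbb E_x\mathrm{KL}\big(V_x(G(\cdot\mid x))\,\|\,G(\cdot\mid x)\big)\le\varepsilon$ for all $G\in\mathcal H$.*

*(c) With probability at least $1-ATe^{-cn}$, every $G_t$ with $M\le t\le T$ gives the correct output probability at most $\varepsilon$ at every input.*

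*(d) Without verification, $G_t=G_0$ for all $t\le T$ with probability at least $1-ATe^{-cn}$.*

**Remark 1. The Role of Persistent Coverage.** Fu et al. [2025] define $C_0$ as the least probability that a generation gives to its *own* top output. In Theorem 1, this quantity is at least $1/3$. Their proof uses $C_0$ as a lower bound on the probability of the *verified* outputs. The example shows that this stronger condition is a substantive assumption. It does not follow from a perfect verifier, large $N$, large $n$ and near-realizability.

**Remark 2. Convex Training Does Not Exclude Failure.** The class in Theorem 1 is specially constructed. Appendix E also gives a one-parameter logistic model with one short-answer input and one long-answer input. There the filter makes the answer wrong on an input of mass $1-\varepsilon$.

### 4.3 Preventing Collapse through Leave-One-Out Verification

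**Theorem 2** (Stability without Coverage or Realizability). *Let $f$ be a statistic of order $k$, and train with rule (1). Each of the following holds with probability at least $1-\delta$, simultaneously for all $0\le s\le t\le T$.*

*(a) For any class with $d_n<\infty$, including classes of densities on a general output space,*
$$F(G_t)\ge F(G_s)-(t-s)\,\eta.$$

*(b) For a tame class,*
$$F(G_t)\ge F(G_s)-K\sqrt\eta,$$
*where $K$ depends only on the class and on $k$. In particular, it does not depend on $\mathcal D$, $f$, $G_0$, $n$ or $T$.*

**Remark 3. Exponentially Long Stability.** Fix a tame class and a tolerance $\varepsilon$. Part (b) gives $c>0$ such that, for large $n$, the model stays within $\varepsilon$ of its best past value for $e^{cn}$ generations. Equivalently, a sample size logarithmic in $T$ suffices.

The proof also allows approximate training. An error $\zeta$ in the average log-likelihood adds $k^2\zeta$ to $\eta$. Part (a) needs only that $G_t$ fit its training set at least as well as $G_{t-1}$ does.

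**Remark 4. Proof Sketch of Theorem 2.**

*Step 1: Retraining acts as a proximal step.* Write $\chi^2(P\|G)=\mathbb E_x\sum_y(P-G)^2/G$. For any comparator $G\in\mathcal H$ chosen before sampling, with probability at least $1-\delta/T$,
$$F(G_t)\ge F(G)-2k^2\chi^2(G_{t-1}\|G)-\eta.\tag{2}$$

*Step 2: Decreases start only at near-stationary models.* By (2), $F$ can fall only when no comparator offers a net gain above $\eta$. It then falls by at most $\eta$.

*Step 3: Such models take few values.* In a tame class, their $F$-values can be covered by $O(\eta^{-1/2})$ intervals of length $2\eta$. A long decline would have to cross a gap between these intervals, which is impossible.

**Remark 5. Comparison with Previous Work.** Under assumptions like those of Fu et al. [2025], inequality (2) also gives improvement. Let $f$ be the indicator of their verified set. Suppose each $G_{t-1}$ gives this set probability at least $C_0$ at every input. Suppose also that $\mathcal H$ contains
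$$G=(1-a)G_{t-1}+a\,G_{t-1}(\cdot\mid\text{verified}),\qquad a=C_0/5.$$
With $e=1-F(G_{t-1})$, this comparator gains $ae$ and has $\chi^2\le a^2e/((1-a)C_0)\le ae/4$. Iterating (2) gives
$$1-F(G_T)\le(1-C_0/10)^T+10\eta/C_0.$$
Under their calibration assumption, Markov's inequality bounds their test error by $\epsilon(\gamma)+(1-F(G_T))/\tau$. Thus two candidates give a statistical term of order $d_n/(nC_0)$. Their bound requires $N>C_0^{-1}\log C_0^{-1}$ and has terms of order $n^{-1/2}$ and $1/N$.

### 4.4 A Characterization of Verification Rules

In this subsection the rule is the same at every input, so we write $V$. Let $\Delta^\circ$ be the set of strictly positive distributions on $\mathcal Y$.

**Definition 3** (Protection). A rule *protects* $\varphi:\Delta^\circ\to\mathbb R$ if the following holds for every finite input distribution, tame class, initial model and $\varepsilon>0$. There is $c>0$ such that, with probability tending to one as $n\to\infty$,
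$$\mathbb E_x\varphi(G_t(\cdot\mid x))\ge\mathbb E_x\varphi(G_0(\cdot\mid x))-\varepsilon\quad\text{for all }t\le e^{cn}.$$

**Definition 4** (Potential). The expected likelihood gain of $q$ over $p$, on verified samples from $p$, is
$$\Gamma(p,q)=\sum_yV(p)(y)\log\frac{q(y)}{p(y)}.$$
A *potential* is a function $\Psi$ with $\Gamma(p,q)\le\Psi(q)-\Psi(p)$ for all $p,q\in\Delta^\circ$.

**Theorem 3** (What $N$ Candidates Can Protect). *Let $\varphi:\Delta^\circ\to\mathbb R$ be any non-constant function.*

*(a) A rule protects $\varphi$ if and only if $a\varphi$ is a potential for some $a>0$.*

*(b) Some rule with $N$ candidates protects $\varphi$ if and only if $\varphi$ is a polynomial of degree at most $N-1$. Equivalently, $\varphi$ is the expectation of a function of $N-1$ independent outputs.*

*(c) Suppose a rule has no potential. Take $\varepsilon>0$ and any $p,p'\in\Delta^\circ$ that are not fixed by $V$. There are an input distribution, a finite tame class, an initial model equal to $p$ on inputs of mass at least $1-\varepsilon$, and constants $M,A,c>0$ with the following property. With probability at least $1-ATe^{-cn}$, every $G_t$ with $M\le t\le T$ equals $p'$ at every input.*

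*(d) On three strictly ranked outputs, a rule that keeps the $j$-th ranked candidate with a fixed probability $\pi_j$ is either idle or has no potential.*

**Remark 6. The Verification Budget.** The number of candidates needed is one more than the degree of the property. Accuracy needs two. Squared Euclidean distance to a reference distribution needs three, and pass@$k$ needs $k+1$. By (d), best-of-$N$ and top-quantile selection protect no non-constant property on three ranked outputs, however large $N$ is.

### 4.5 Limits of Class-Independent Guarantees

Let $\mathrm{Acc}(G)$ be the probability that a sampled output is correct.

**Theorem 4** (Lower Bounds). *Fix positive integers $N$, $T$ and $d\le n$.*

*(a) There are a finite tame class with $d_n\le d\log(4n)$, an input distribution and a base model such that every rule with $N$ candidates has*
$$\mathbb E\big[\mathrm{Acc}(G_0)-\mathrm{Acc}(G_T)\big]\ge\tfrac1{12}\min\{1,Td/n\}.$$
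*This holds even if the rule knows the correct outputs, the generation and the current model.*

*(b) For any initial accuracy in $(0,1)$, there is a class of densities with $d_n=O(d\log(2nT))$ with the following property. Without verification, with probability at least $1-3Te^{-d/6}$, the log-odds of accuracy fall by at least $\frac14\sqrt{d/n}$ in each of the first $T$ generations.*

**Remark 7. Verification Squares the Worst-Case Lifetime.** Ignore logarithms, and let $d$ exceed a constant multiple of $\log n$. Unverified training can then collapse in about $\sqrt{n/d}$ generations. With a correct verifier, two candidates guarantee about $n/d$ generations in every class, and no number of candidates guarantees more. Part (a) also implies that $K$ must sometimes be exponential in the number of parameters (Appendix F).

## 5 Application to Transformer-based LLMs

We use the Transformer class of Fu et al. [2025, Section 5 and Assumption 2]. Inputs are token prefixes of bounded length, drawn from $\mathcal D$, and outputs are next tokens. The network consists of softmax attention, ReLU layers, residual connections, projection onto the unit ball, and a softmax output. Its $d$ parameters lie in a product of norm balls.

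Each operation is definable and locally Lipschitz, and the parameter set is compact and definable. The class is therefore tame.

Let $P^*$ be the true next-token distribution, and put
$$\mathrm{Acc}(G)=\mathbb E_x\sum_yG(y\mid x)P^*(y\mid x),\qquad\varepsilon_0=\mathbb E_x\mathrm{TV}\big(G_0(\cdot\mid x),P^*(\cdot\mid x)\big).$$
Write $\|h\|^2=\mathbb E_x\sum_yh(y\mid x)^2$ and $g=\min_{x,y}G_0(y\mid x)$.

**Theorem 5** (Self-Verification for Transformers). *For this class, and for any other tame class, each of the following holds with probability at least $1-\delta$, simultaneously for all $t\le T$.*

*(a) With two candidates and $f(x;y)=G_0(y\mid x)$, rule (1) gives*
$$\mathrm{Acc}(G_t)\ge\max_{s\le t}\mathrm{Acc}(G_s)-2\varepsilon_0-K\sqrt\eta.$$

*(b) With three candidates and*
$$f(x;y,y')=\tfrac12\big(1+G_0(y\mid x)+G_0(y'\mid x)-\mathbf 1\{y=y'\}\big),$$
*rule (1) gives $\|G_t-G_0\|^2\le2K\sqrt\eta$. Moreover, there is $\eta_0>0$, depending on the class, $\mathcal D$ and $G_0$, such that whenever $\eta\le\eta_0$,*
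$$\|G_t-G_0\|^2\le\frac{40\eta}{g}=O\!\left(\frac{d\log(2+RLn)+\log(2T/\delta)}{g\,n}\right).$$

**Remark 8. Preserving Diversity.** The rule in (b) rewards a candidate for being likely under $G_0$ and penalizes it for duplicating another candidate. These effects balance exactly at $G_0$. The model therefore retains the base distribution rather than concentrating on its mode. Once $\eta\le\eta_0$, the squared error after polynomially many generations is $O(\log n/n)$, even if the network is singular at $G_0$.

## 6 Conclusion

In tame classes, verification can prevent collapse for exponentially many generations without coverage or realizability. Whether it does so depends on the selection rule. Rules with a potential protect that potential, while rules without one can be driven to almost any prescribed model by a suitable class. Leave-one-out selection protects every property that a fixed rule can protect, with the fewest possible candidates.

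## References

- L. Baum and J. Eagon. An inequality with applications to statistical estimation for probabilistic functions of Markov processes and to a model for ecology. *Bull. AMS*, 1967.
- Q. Bertrand et al. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.
- J. Bolte, T. Le, É. Moulines and E. Pauwels. Inexact subgradient methods for semialgebraic functions. Preprint, 2024.
- W. Czarnecki et al. Distilling policy distillation. *AISTATS*, 2019.
- D. Davis and B. Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.
- P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- A. Falahati et al. Curated synthetic data doesn't have to collapse. arXiv:2605.07724, 2026.
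- Y. Feng et al. Beyond model collapse: Scaling up with synthesized data requires verification. *ICLR*, 2025.
- D. Ferbach et al. Self-consuming generative models with curated data provably optimize human preferences. *NeurIPS*, 2024.
- G. Fort and É. Moulines. Convergence of the Monte Carlo expectation maximization for curved exponential families. *Ann. Statist.*, 2003.
- S. Fu, Y. Wang, Y. Chen, L. Shen and D. Tao. Self-verification provably prevents model collapse in recursive synthetic training. *NeurIPS*, 2025.
- M. Gerstgrasser et al. Is model collapse inevitable? *COLM*, 2024.
- D. Ghosh, M. Machado and N. Le Roux. An operator view of policy gradient methods. *NeurIPS*, 2020.
- A. Huang et al. Self-improvement in language models: The sharpening mechanism. *ICLR*, 2025.
- N. H. Le. Who pays for the knowledge models copy? arXiv:2611.06022, 2026.
- C. Liu, Y. Dong, Y. Shen and Q. Lei. A task-centric theory for iterative self-improvement with easy-to-hard curricula. *ICML*, 2026.
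- A. Mnih and D. Rezende. Variational inference for Monte Carlo objectives. *ICML*, 2016.
- H. J. Muller. The relation of recombination to mutational advance. *Mutation Research*, 1964.
- C. Nota and P. Thomas. Is the policy gradient a gradient? *AAMAS*, 2020.
- R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 1966.
- K. Schlag. Why imitate, and if so, how? *J. Economic Theory*, 1998.
- I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 2024.
- Y. Tang, K. Zheng, G. Synnaeve and R. Munos. Optimizing language models for inference time objectives using reinforcement learning. *ICML*, 2025.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*, 1996.
- B. Yi, Q. Liu, Y. Cheng and H. Xu. Escaping model collapse via synthetic data verification. *ICLR*, 2026.
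- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.
- T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*, 2006.

# Appendix

## A Overview

Appendix B states limitations. Appendices C to G prove Theorems 2, 3, 1, 4 and 5, in that order.

We use three standard facts about definable sets [Wilkie, 1996; van den Dries, 1998, Chapters 3 and 6].

- **O-minimality.** A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **Definable choice.** A definable family of nonempty sets has a definable function selecting one point from each set.
- **Uniform monotonicity.** For a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^d$, there is an integer $m$ with the following property. Each domain splits into at most $m$ points and intervals, on each of which every coordinate is weakly monotone.

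## B Limitations

The constants $K$ and $\eta_0$ are not explicit and may be very unfavorable. At practical sample sizes, Theorem 2(a) may be the only informative bound. We do not know whether the exponent of $\eta$ in Theorem 2(b) is optimal.

Inputs come from a fixed distribution, so drift in self-generated prompts is not covered. The characterization concerns rules that keep one candidate and do not inspect the current model's probabilities. Theorem 5 retains a frozen base model as a scorer, as Fu et al. [2025] do. Theorem 2 applies to any bounded scorer, including one that cannot generate outputs.

## C Proof of Theorem 2: Stability without Coverage or Realizability

**Two moment inequalities.** Fix an input and distributions $p,q$. Put $h=q-p$ and $\mathrm{TV}=\frac12\sum|h|$. Let $\Phi(p)$ be the mean of $f$ under $p$, and let $f_p(y)$ be the same mean with the first output fixed to $y$.

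Given $y_1=y$, the mean of $f_{-1}$ is $\Phi(p)$, and the mean of every other $f_{-i}$ is $f_p(y)$. By symmetry, rule (1) gives
$$V(p)(y)=p(y)w(y),\qquad w(y)=1+\frac{f_p(y)-\Phi(p)}k\in\Big[1-\frac1k,\,1+\frac1k\Big].$$

The derivative of $s\mapsto\Phi(p+sh)$ at zero is $k\sum f_ph=k^2\sum wh$. Its second derivative has the form $k(k-1)\sum_{y,y'}b_s(y,y')h(y)h(y')$, with $b_s\in[0,1]$. Since $\sum h=0$, we may subtract $1/2$ from $b_s$. This bounds the second derivative in absolute value by $2k(k-1)\mathrm{TV}^2$. Writing $\Delta=\Phi(q)-\Phi(p)$, Taylor's theorem gives
$$\Big|\sum wh-\Delta/k^2\Big|\le(1-1/k)\,\mathrm{TV}^2.\tag{3}$$

Now $\sqrt{pq}=p+h/2-(\sqrt p-\sqrt q)^2/2$, and $\mathrm{TV}^2\le\sum(\sqrt p-\sqrt q)^2$. Together with (3) and $w\ge1-1/k$, these give
$$\sum w\sqrt{pq}\le1+\frac{\Delta}{2k^2}.\tag{4}$$
Similarly, $p^2/q=p-h+h^2/q$ and $\mathrm{TV}^2\le\chi^2(p\|q)$. With $w\le1+1/k$, we obtain
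$$\sum w\,p^2/q\le1-\frac\Delta{k^2}+2\chi^2(p\|q).\tag{5}$$
For densities, the same calculations hold with integrals.

**Lemma 6** (One Generation). *Conditionally on $G_{t-1}=P$, inequality (2) holds for each fixed $G\in\mathcal H$ with probability at least $1-\delta/T$.*

*Proof.* We may assume $\chi^2(P\|G)<\infty$. Put $\lambda=\log(2T/\delta)$ and
$$\hat\Gamma(G')=\frac1n\sum_j\log\frac{G'(\hat y_j\mid x_j)}{P(\hat y_j\mid x_j)}.$$
Averaging (4) over inputs and using independence gives
$$\mathbb Ee^{n\hat\Gamma(G')/2}\le\exp\Big(\frac{n(F(G')-F(P))}{2k^2}\Big).$$
Apply Markov's inequality and a union bound. With probability at least $1-\delta/(2T)$, every $G'\in\mathcal H_n$ satisfies
$$k^2\hat\Gamma(G')\le F(G')-F(P)+2k^2(d_n+\lambda)/n.$$

Choose $G'\in\mathcal H_n$ with $G_t\le e^{1/n}G'$. Then $\hat\Gamma(G_t)\le\hat\Gamma(G')+1/n$. These two models are within $1/n$ in total variation at each input, so $F(G')\le F(G_t)+k/n$. Hence
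$$k^2\hat\Gamma(G_t)\le F(G_t)-F(P)+k^2(2d_n+2+2\lambda)/n.$$

Next, apply Markov's inequality to $e^{-n\hat\Gamma(G)}$ and use (5). With probability at least $1-\delta/(2T)$,
$$k^2\hat\Gamma(G)\ge F(G)-F(P)-2k^2\chi^2(P\|G)-k^2\lambda/n.$$
Since $\hat\Gamma(G_t)\ge\hat\Gamma(G)$, the last two displays give (2). ∎

**Lemma 7** (Bounded Total Decline). *For each tame class and order $k$, there is an integer $m$ with the following property. Let $\mathcal D$ be any input distribution, let $f$ be any real-valued statistic of order $k$, and let $C,\xi>0$. Suppose a sequence in $\Theta$ satisfies*
$$F(\theta_t)\ge F(\theta)-C\|\theta-\theta_{t-1}\|_\infty^2-\xi\quad\text{for all }\theta\in\Theta,\ 1\le t\le T.\tag{6}$$
*Then $F(\theta_s)-F(\theta_t)\le3m\big(\xi+2dR\sqrt{C\xi}\big)$ whenever $s\le t\le T$.*

*Proof.* Define the set of near-stationary points
$$S=\{\theta\in\Theta:\ F(\theta')-C\|\theta'-\theta\|_\infty^2\le F(\theta)+\xi\ \text{ for all }\theta'\in\Theta\}.$$
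By (6), a step that decreases $F$ starts in $S$ and decreases $F$ by at most $\xi$. Every level in $(F(\theta_t),F(\theta_s)]$ is crossed by such a step. This interval is therefore contained in $F(S)+[-\xi,0]$.

The set $S$ is definable jointly in the finitely many real parameters $(\mathcal D,f,C,\xi)$. Definable choice gives a definable family of maps $\sigma:F(S)\to S$ with $F(\sigma(v))=v$. By uniform monotonicity, $F(S)$ splits into at most $m$ pieces on which $\sigma$ is coordinatewise monotone. The integer $m$ does not depend on those parameters.

Partition the cube into grid cells of side $r=\sqrt{\xi/C}$. On one piece, each coordinate changes its cell index at most $2R/r$ times, so $\sigma$ visits at most $1+2dR/r$ cells. By the definition of $S$, two of its points in the same cell have $F$-values within $Cr^2+\xi=2\xi$.

Thus $F(S)+[-\xi,0]$ is covered by at most $m(1+2dR/r)$ intervals of length $3\xi$. Comparing lengths proves the claim. ∎

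*Proof of Theorem 2.* For (a), apply Lemma 6 with $G=G_{t-1}$, take a union bound, and sum over generations.

For (b), apply Lemma 6 to a maximizer of $F(G)-2k^2\chi^2(G_{t-1}\|G)$, which exists by compactness. With probability at least $1-\delta$, inequality (2) then holds for all $t\le T$ and all $G\in\mathcal H$.

Put $\rho=L\|\theta-\theta_{t-1}\|_\infty$. If $\rho\le1$, then $\chi^2(G_{t-1}\|G_\theta)\le(e^\rho-1)^2\le3\rho^2$. If $\rho>1$, then
$$F(\theta)-6k^2\rho^2<0\le F(\theta_{t-1})\le F(\theta_t)+\eta.$$
In both cases, (6) holds with $C=6k^2L^2$ and $\xi=\eta$. For $\eta\le1$, Lemma 7 gives (b) with $K=3m(1+5kdRL)$. For $\eta>1$, the bound is trivial. ∎

## D Proof of Theorem 3: What $N$ Candidates Can Protect

For models $P,G$, write $\Gamma(P,G)=\mathbb E_x\Gamma(P(\cdot\mid x),G(\cdot\mid x))$. Note that $p(y)^N\le V(p)(y)\le Np(y)$, so $V$ maps $\Delta^\circ$ to itself.

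**Potentials have degree at most $N-1$.** A kept output must be one of the candidates. Hence $V(p)(y)=p(y)w_y(p)$, where $w_y$ is a homogeneous polynomial of degree $N-1$. The selection probabilities sum to one, which gives the polynomial identity
$$\sum_yp(y)w_y(p)=\Big(\sum_yp(y)\Big)^N.\tag{7}$$

A potential satisfies $\Gamma(p,q)\le\Psi(q)-\Psi(p)\le-\Gamma(q,p)$. For $q=p+h$, both bounds equal $\sum_yw_y(p)h(y)+O(|h|^2)$. Therefore
$$D\Psi(p)[h]=\sum_yw_y(p)h(y).\tag{8}$$
Integrating gives $\Psi(p+h)=\Psi(p)+\int_0^1\sum_yh(y)w_y(p+sh)\,ds$, a polynomial in $h$. Its part of degree $N$ is $\frac1N\sum_yh(y)w_y(h)$. This vanishes by (7), because $\sum h=0$.

**Part (a): sufficiency.** Let $\Psi=a\varphi$ be a potential. By homogenizing its polynomial, we can write it as the mean of a real symmetric function of $N-1$ outputs. Put $F(G)=\mathbb E_x\Psi(G(\cdot\mid x))$.

Let $\rho=\|\log(q/p)\|_\infty$. Coupling the candidates gives $\|V(q)-V(p)\|_1\le2N\,\mathrm{TV}(p,q)\le2N\rho$. Thus $\Gamma(p,q)+\Gamma(q,p)\ge-2N\rho^2$, and so
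$$F(\theta')-F(\theta)-2NL^2\|\theta'-\theta\|_\infty^2\le\Gamma(G_\theta,G_{\theta'})\le F(\theta')-F(\theta).$$

Fix $\xi>0$. Log-likelihood ratios are bounded by $2RL$ and are Lipschitz in the parameter. Hoeffding's inequality on a finite net shows that all empirical gains are within $\xi/2$ of their means, except with probability $Ae^{-c'n}$. The constants are uniform in the current model.

On this event, (6) holds with $C=2NL^2$. Choose $\xi$ so that the bound of Lemma 7 is below $\varepsilon$. A union bound over $e^{c'n/2}$ generations proves protection.

**Part (a): necessity for a rule that is not idle.** Suppose the rule protects $\varphi$, and let
$$\Sigma=\{(\Gamma(p,q),\ \varphi(q)-\varphi(p)):p,q\in\Delta^\circ\}.$$
Suppose a finite convex combination of these points had a positive first coordinate and a negative second coordinate. Use its weights as an input distribution and its pairs to define two models $P,Q$. In the class $\{P,Q\}$ with $G_0=P$, the law of large numbers gives $G_1=Q$ with probability tending to one. This contradicts protection.

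The convex hull of $\Sigma$ therefore misses the open quadrant $\{u>0,\ v<0\}$. Separating these convex sets gives $\alpha,\beta\ge0$, not both zero, such that
$$\alpha\,\Gamma(p,q)\le\beta\,(\varphi(q)-\varphi(p))\quad\text{for all }p,q.$$
If $\alpha=0$, then $\varphi$ is constant. If $\beta=0$, then $\Gamma(p,V(p))=\mathrm{KL}(V(p)\|p)\le0$ for all $p$, so the rule is idle. Hence both are positive, and $(\beta/\alpha)\varphi$ is a potential.

**Part (a): an idle rule protects no non-constant $\varphi$.** Choose $p,q$ with $\varphi(q)<\varphi(p)$. Use one input and the class $p_\theta\propto p^{1-\theta}q^\theta$ for $\theta\in[0,1]$, starting at $p$.

The mean $\mu$ of the statistic $\log(q/p)-\mathbb E_p\log(q/p)$ increases with $\theta$ from $0$ to some $\mu^*>0$. Maximum likelihood sets $\mu_t$ to $\mu_{t-1}+Z_t$, clipped to $[0,\mu^*]$, where $Z_t$ is a centered sample mean. The statistic is bounded and its variance is bounded below. Hölder's inequality therefore gives, conditionally on the past,
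$$\mathbb E(Z_t)_+^2\ge\tfrac14(\mathbb E|Z_t|)^2\ge\frac{(\mathbb EZ_t^2)^3}{4\,\mathbb EZ_t^4}\ge\frac cn.$$

For $\mu\ge0$, we have $(\mu+z)_+^2\ge\mu^2+2\mu z+z_+^2$. Thus the bounded quantity $(\mu_{t-1}+Z_t)_+^2$ has drift at least $c/n$ until $\mu_t$ reaches $\mu^*$. The model reaches $q$ in expected time $O(n)$, so $\varphi$ is not protected.

**Part (b).** Necessity follows from (a) and the degree bound. Conversely, a polynomial of degree at most $N-1$ is, after a positive affine rescaling, the mean of a statistic of order $k=N-1$. Apply Theorem 2(b) with $T=\lfloor e^{cn}\rfloor$ and $\delta=1/n$. Then $\eta\to3k^2c$, and a small enough $c$ gives protection.

**Part (c).** We construct the class in three steps.

*Step 1: A cycle with positive gain.* Suppose every finite cycle in $\Delta^\circ$ had total gain at most zero. Fix $p_0$, and let $\Psi(q)$ be the supremum of the total gains of finite chains from $p_0$ to $q$. It is finite, being at most $-\Gamma(q,p_0)$. Extending a chain by one step shows that $\Psi$ is a potential, a contradiction. Hence there are $r_0,\dots,r_{j-1}$, indexed modulo $j$, with
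$$W=\sum_i\Gamma(r_i,r_{i+1})>0.$$

*Step 2: A path on which every step gains.* Put $p^+=V(p)$, so $\Gamma(p,p^+)>0$. Let $v=V(p')-p'\ne0$ and $p_s\propto p'e^{-sv}$. Then $\Gamma(p_s,p')=s\|v\|_2^2+o(s)$. We can therefore choose $p^-$ arbitrarily close to $p'$ with $\Gamma(p^-,p')>0$.

Choose $B\ge\log(1/\min p')$ that bounds $|\Gamma|$ on all pairs among $p,p^+,p^-,p'$ and the $r_i$. Create $j$ *cycle inputs* of mass $\omega$ each and $J$ *ordinary inputs* of mass $(1-j\omega)/J$ each. With $M=J+2$, define models as follows.

- $H_0$ equals $p$ everywhere, and $H_M$ equals $p'$ everywhere.
- For $1\le t\le J+1$, $H_t$ equals $r_{i+t}$ at cycle input $i$. It equals $p^-$ at the first $t-1$ ordinary inputs and $p^+$ at the others.

For small $\omega$, the first and last steps have positive gain. Every other step has gain at least $\omega W-B/J$, which is positive for large $J$. Let $\Gamma_*>0$ be the least gain of a step.

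*Step 3: Preventing backward steps.* Add $M$ *lock inputs* of mass $\mu$ each, and multiply the other masses by $1-M\mu$. Let $H_t$ equal $p'$ at the first $t$ locks and a distribution $q\in\Delta^\circ$ at the rest.

For every $q$, we have $\Gamma(q,p')\ge\log\min p'\ge-B$. We can therefore fix $\mu\le\varepsilon/M$, independently of $q$, so that
$$\Gamma(H_t,H_{t+1})\ge(1-M\mu)\Gamma_*-\mu B>0.$$
On the other hand, $\Gamma(p',q)\le B+(\min p')^N\log\min q$. For every $q$ whose smallest entry is small enough, and all $s<t$,
$$\Gamma(H_t,H_s)\le B+\mu(t-s)\Gamma(p',q)<0.$$

Take $\mathcal H=\{H_0,\dots,H_M\}$ and $G_0=H_0$. By Hoeffding's inequality, the corresponding empirical gains have the same signs, except with probability $Ae^{-cn}$ per generation. The index of the fitted model then strictly increases until it reaches $M$, and it remains there.

**Part (d).** Let $\psi(a)=\sum_j\pi_j\Pr[\mathrm{Bin}(N,a)\ge j]$. For $p=(a,\,b-a,\,1-b)$, listed from best to worst,
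$$V(p)=\big(\psi(a),\ \psi(b)-\psi(a),\ 1-\psi(b)\big).$$
If a potential exists, (8) gives $\partial_a\Psi=w_1-w_2$ and $\partial_b\Psi=w_2-w_3$. Here $w_1$ depends only on $a$, and $w_3$ only on $b$. Equality of mixed partial derivatives forces
$$0=(\partial_a+\partial_b)w_2=\frac{\psi'(b)-\psi'(a)}{b-a}.$$
Thus $\psi$ is affine. Since $\psi(0)=0$ and $\psi(1)=1$, the rule is idle. ∎

## E Proof of Theorem 1: Collapse Caused by Self-Verification

Let output 1 be correct at every input, and let $V$ be best-of-$N$ for the ranking $1\succ2\succ3$. For $r\in\Delta^\circ$, we have $V(r)(1)=1-(1-r_1)^N>r_1$. Thus $V$ fixes no point of $\Delta^\circ$. By Theorem 3(d), it has no potential.

Use the construction for Theorem 3(c) with
$$p=(1-a-a^2,\ a,\ a^2),\qquad p'=(a^2,\ a,\ 1-a-a^2),\qquad q=(1-a-b,\ a,\ b).$$
We choose $a$ small first and $b\le a^2$ small last. At every input, consecutive scores of $G_0$ then differ by more than $\gamma$. The confidence filter is therefore exactly $V$, which proves (a) and (c).

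Since $V(r)\le Nr$, the divergence $\mathrm{KL}(V(r)\|r)$ is at most $\log N$, and it tends to zero as $r$ approaches a vertex. All distributions used outside the cycle inputs approach vertices as $a\to0$, if $p^-$ is chosen close to $p'$. Taking $a$ and then $\omega$ small proves (b).

Without verification, every other member of the finite class has strictly negative expected gain over $G_0$. Hoeffding's inequality proves (d), after adjusting $A$ and $c$. ∎

**The logistic example of Remark 2.** Let $\sigma$ be the logistic function, let $b>\gamma$, and let $\theta\in[0,1]$, starting at $0$. There are two inputs, with different output sets.

- The first has mass $1-\varepsilon$. Its output is one bit, equal to the correct value 1 with probability $\sigma(b-2b\theta)$.
- The second has mass $\varepsilon$. Its output is $\ell$ independent bits, each equal to 1 with probability $\sigma(b+\theta)$.

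The filter keeps a candidate with the most ones. At the second input, this raises the expected count by at least $\frac12\mathbb E|S_1-S_2|\ge c\sqrt\ell$. Here $S_1,S_2$ are independent counts, and $c>0$ depends only on $b$.

For data generated at $\theta$, the expected log-likelihood derivative at $\theta+2c/\sqrt\ell$ is thus at least $-2b+\varepsilon c\sqrt\ell/2$, because $\sigma'\le1/4$. This exceeds 1 for large $\ell$. By concavity and Hoeffding's inequality, $\theta_t\ge\min\{1,\theta_{t-1}+2c/\sqrt\ell\}$, except with probability exponentially small in $n$. The recursion reaches $\theta=1$, where the first input is answered incorrectly with probability $\sigma(b)$.

## F Proof of Theorem 4: Lower Bounds

**Part (a).** The construction is a version of Muller's ratchet [Muller, 1964]. Let $J=\lceil2n/d\rceil\le3n/d$ and $\kappa=1/(24nNTJ)$. Inputs are uniform on $[d]\times[J]$, outputs are binary, and 1 is always correct. For $\theta\in\{0,\dots,J\}^d$, put
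$$h_\theta(j,i)=\mathbf 1\{i\le\theta_j\},\qquad a(\theta)=\frac1{dJ}\sum_j\theta_j,\qquad\kappa_\theta=\kappa(1+a(\theta)).$$
The model $G_\theta$ outputs $h_\theta(x)$ with probability $1-\kappa_\theta$, so its accuracy is within $2\kappa$ of $a(\theta)$. Start at $(J,\dots,J)$. The class has $(J+1)^d\le(4n)^d$ members.

Except with probability $2\kappa nNT$, every candidate in every generation equals the current $h_\theta(x)$. The selection rule is then irrelevant. A parameter $\theta'$ consistent with the sample has likelihood $(1-\kappa_{\theta'})^n>2\kappa$, while an inconsistent one has likelihood at most $2\kappa$. The unique maximizer is therefore the consistent parameter with the smallest $a(\theta')$. It replaces $\theta_j$ by the largest sampled $i\le\theta_j$ in block $j$, or by zero if there is none.

Consider the ideal process that always makes this update. While $\theta_j>0$, the input $(j,\theta_j)$ is missed with probability at least $1-n/(dJ)\ge1/2$, and then $\theta_j$ decreases. Hence $\mathbb E[1-a(\theta_T)]\ge\min\{T,J\}/(2J)$. For the actual process, the expected loss of accuracy is at least
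$$\frac{\min\{T,J\}}{2J}-2\kappa nNT-4\kappa\ \ge\ \frac{\min\{T,J\}}{4J}\ \ge\ \frac1{12}\min\Big\{1,\frac{Td}n\Big\}.$$

To obtain the claim about $K$ in Remark 7, take $d=1$, $N=2$ and $T=J=2n$. Index the same class by the $d'=\lceil\log_2(2n+1)\rceil$ binary digits of $\theta$. It is tame with $R=1$ and $L=\log(1/\kappa)=O(d')$. Its expected loss is at least $1/4$, while $\eta=O(\log n/n)$ for $\delta=1/8$. Theorem 2(b) then forces $K=\Omega(\sqrt{n/\log n})=2^{\Omega(d')}$.

**Part (b).** Use one input, parameters $\theta\in[0,2dT/n]^d$ starting at zero, and $\beta=\frac12\sqrt{n/d}$. An output consists of independent coordinates
$$z\sim\mathrm{Bernoulli}\Big(\sigma\big(b-\beta\textstyle\sum_j\theta_j\big)\Big),\qquad v_j\sim\theta_j+\mathrm{Exp}(1)\quad(j\le d).$$
It is correct when $z=1$, and $b$ sets the initial accuracy. Rounding parameters down to a grid of mesh $1/(nd(1+\beta))$ shows that $d_n=O(d\log(2nT))$.

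The likelihood of $\theta'$ is zero unless each $\theta'_j$ is at most the sample minimum of $v_j$. On that region, the log-likelihood is a concave function of $s=\sum_j\theta'_j$, with derivative
$$n\big[1-\beta\big(\bar z-\sigma(b-\beta s)\big)\big].$$
The sum of the sample minima is $\sum_j\theta_j+U/n$, where $U\sim\mathrm{Gamma}(d,1)$.

Chernoff and Hoeffding bounds show that, except with probability $3e^{-d/6}$, we have $U\in[d/2,2d]$ and $\bar z$ exceeds its mean by at most $\sqrt{d/n}$. At the largest feasible $s$, this gives $\bar z-\sigma(b-\beta s)\le\frac54\sqrt{d/n}<1/\beta$. The derivative there is positive, so the unique maximizer is the vector of sample minima.

This vector stays in the parameter box for $T$ generations, since each coordinate increases by at most $2d/n$ per generation. The log-odds fall by $\beta U/n\ge\frac14\sqrt{d/n}$. A union bound completes the proof. ∎

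## G Proof of Theorem 5: Self-Verification for Transformers

**Part (a).** For every model $G$,
$$|F(G)-\mathrm{Acc}(G)|\le\mathbb E_x\max_y|G_0(y\mid x)-P^*(y\mid x)|\le\varepsilon_0.$$
Apply Theorem 2(b).

**Part (b).** The statistic takes values in $[0,1]$, and a direct expansion gives
$$F(G)=\tfrac12\big(1+\|G_0\|^2-\|G-G_0\|^2\big).$$
Theorem 2(b) with $s=0$ yields the first bound. On the event used in its proof, (2) also gives
$$\|G_t-G_0\|^2\le\min_{G\in\mathcal H}\big\{\|G-G_0\|^2+16\chi^2(G_{t-1}\|G)\big\}+2\eta.\tag{9}$$

Discard inputs of mass zero, so that $\|\cdot\|$ is a norm. Let $E=\{G-G_0:G\in\mathcal H\}$, a definable set containing zero.

*The class is nearly star-shaped near $G_0$.* Fix $a\in(0,1)$ and $\zeta>0$. We claim that every sufficiently small $h\in E$ has some $h'\in E$ with
$$\|h'-(1-a)h\|\le\zeta\|h\|.$$
Otherwise, the definable set of exceptions accumulates at zero. By o-minimality, its set of norms contains an interval $(0,s_0)$. Definable choice gives exceptions $h(s)$ with $\|h(s)\|=s$. By monotonicity, the bounded map $h(s)/s$ converges as $s\downarrow0$. Hence $\|h((1-a)s)-(1-a)h(s)\|=o(s)$, a contradiction.

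*Contraction.* Apply the claim to $h=G_{t-1}-G_0$ with $a=g/17$, and use $G=G_0+h'$ in (9). Since $\chi^2(G_{t-1}\|G)\le\|h-h'\|^2/\min G$, the minimum in (9) is at most
$$\Big[(1-a+\zeta)^2+\frac{16(a+\zeta)^2}{\min G}\Big]\|h\|^2.$$
As $h\to0$, we have $\liminf\min G\ge g$. Moreover,
$$(1-a)^2+16a^2/g\le1-2a+17a^2/g=1-g/17.$$
We can therefore choose $\zeta$ and then $r>0$ such that $\|G_{t-1}-G_0\|\le r$ implies
$$\|G_t-G_0\|^2\le(1-g/20)\,\|G_{t-1}-G_0\|^2+2\eta.$$
Set $\eta_0=gr^2/40$. For $\eta\le\eta_0$, induction from $G_0$ gives $\|G_t-G_0\|^2\le40\eta/g\le r^2$ for all $t\le T$. ∎
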